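\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\allowdisplaybreaks

\begin{document}
\title{Coded Robust Aggregation at the Optimal Convergence Rate\\ for Distributed Learning under Adaptive Byzantine Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distributed learning (DL) when a fraction $\alpha<1/2$ of the $N$ devices is Byzantine in every iteration. Each device stores $r$ data subsets, a subset is stored $d$ times on average, and each device uploads one linear combination of its gradients per iteration. Li, Xiao and Skoglund proved that, for random Byzantine identities, coded robust aggregation approaches an error floor at the rate $T^{-1/2}$, where $T$ is the number of iterations. Their floor is proportional to $1-d/N$, so a small redundancy hardly reduces it. We propose a new method, sampler-coded robust aggregation (SCRA-DL), with the same storage and communication budgets and a polynomial-time decoder. Under the same assumptions on the loss, and even when the identities are chosen adaptively, its average squared gradient norm is of order
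$T^{-1}+(\alpha/(dT))^{2/3}+(\alpha/r+\alpha^{\Omega(d)})^2$.
For $d\le\alpha N/4$ and high-dimensional models, we prove a lower bound for every deterministic protocol with such messages, including interactive ones. It matches the upper bound up to constant factors and the constant in the exponent of $\alpha$. Above the floor, the number of iterations needed to reach gradient norm $\varepsilon$ is therefore $\Theta(\varepsilon^{-2}+\alpha d^{-1}\varepsilon^{-3})$. For random identities, the same method converges at the rate $O(\log T/T)$ with no floor. All results extend to heterogeneity that is bounded only in mean square.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed learning (DL), a server spreads a large dataset over many devices and updates a model from the gradients that they return. Some devices may be faulty or compromised, and may return arbitrary vectors. These are called Byzantine devices. Most defenses against them belong to one of two categories.

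The first category replaces averaging by a robust aggregation rule, such as Krum \cite{krum}, the median or trimmed mean \cite{yin}, or centered clipping \cite{clip}. With heterogeneous data and persistent attackers, these rules leave an error floor, whose order is determined in \cite{bucket,nnm,ruan}. Changing identities have also been considered. In \cite{turan}, randomly corrupted gradients are filtered over a time window, and in \cite{dorfman}, a sublinear number of identity changes is tolerated. These methods do not use redundant storage.

The second category stores the data redundantly and applies gradient coding. In \cite{draco}, the exact gradient is recovered in the presence of $b$ Byzantine devices when each subset is stored $2b+1$ times. Interaction and gradient computations at the server lower this number to $b+1$ \cite{hof,wuellner}. If a constant fraction of the devices is Byzantine, each device must still hold a constant fraction of the dataset.

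Approximate recovery needs far less redundancy. It has been studied extensively for stragglers \cite{raviv,glasgow,munim}, where \cite{glasgow} seeks codes that perform well against both random and adversarial failures. For Byzantine devices, DETOX \cite{detox} combines repetition, majority voting and robust aggregation. It corrupts an exponentially small fraction of the votes when identities are random, but an adaptive attacker can capture whole groups. ByzShield \cite{byzshield} resists adaptive attackers by means of expander graphs, at the price of uploading every local gradient separately. The CRA-DL method of Li, Xiao and Skoglund \cite{cra} uploads a single coded vector per device, and comes with a convergence theorem for non-convex losses and heterogeneous data. Its successor LAD \cite{lad} has a smaller floor, but stores the entire dataset on every device. These works leave open which convergence rate a given redundancy makes possible.

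We answer this question for deterministic linear protocols, by proposing a method based on sampler-coded robust aggregation (SCRA-DL) and proving a converse. The contributions are the following.
\begin{enumerate}
\item We construct a gradient code with redundancy $d$ and a polynomial-time decoder. From $m$ vectors per device, it recovers the gradients of all but an $O(\alpha/(md)+\alpha/r+\alpha^{\Omega(d)})$ fraction of the data blocks exactly. The Byzantine fraction $\alpha$ may be arbitrarily close to $1/2$.
\item We prove a convergence theorem that improves the main theorem of \cite{cra} in its rate, its floor, its range of $\alpha$ and its attack model (Theorem~\ref{thm:upper}).
\item We prove a matching converse (Theorem~\ref{thm:lower}). It covers any allocation, any adaptive choice of coefficients and any update rule at the server. In particular, the $T^{-2/3}$ term in our rate cannot be avoided in this class.
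\end{enumerate}

Our work relates to earlier techniques in three ways.
\begin{enumerate}
\item The code is assembled from classical parts: generalized minimum distance decoding \cite{forney}, the redistribution of code symbols along a graph \cite{ael}, averaging samplers \cite{zuckerman}, and error reduction by sparse checks \cite{spielman}. The last aggregation step is centered clipping \cite{clip}. The new element is a two-stage combination that attains the optimal dependence on $md$ with scalar coefficients.
\item The converse uses the hard function and resisting oracle of \cite{carmon,arjevani}. It also uses the familiar attack on all holders of some subsets \cite{raviv}. That attack weakens as the data are divided more finely. The new element is a VC-dimension argument whose conclusion does not depend on the number of subsets.
\item For random identities, the exponential gain from voting across devices is due to \cite{detox}, and filtering across iterations is due to \cite{turan}. We show that our code retains both gains while being optimal against adaptive attacks.
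\end{enumerate}

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:method} describes the method. Section~\ref{sec:analysis} contains the convergence theorem and the converse, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

\section{Problem Model}\label{sec:model}
A server and $N$ devices minimize
\begin{equation}
F(\bx)=\sum_{k=1}^M f_k(\bx),\qquad \bx\in\R^D,
\end{equation}
starting from a given model $\bx^0$. Here $f_k$ is the differentiable loss of the $k$-th data subset. We write $[n]=\{1,\dots,n\}$. Before training, device $i$ receives the subsets indexed by $\mathcal S_i\subseteq[M]$, where $|\mathcal S_i|\le r$ for an integer $r\le M$. The redundancy is
\begin{equation}
d=Nr/M,
\end{equation}
and we assume $d\ge1$, so that all data can be stored. In iteration $t$, the server broadcasts $\bx^t$, and each honest device $i$ returns one vector
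\begin{equation}\label{eq:linear}
\bg_i^t=\sum_{k\in\mathcal S_i}c_{i,k}^t\nabla f_k(\bx^t),\qquad c_{i,k}^t\in\R .
\end{equation}

\begin{definition}[Linear protocols]\label{def:linear}
A linear protocol consists of an allocation and a deterministic rule that selects $\bx^t$ and the coefficients in \eqref{eq:linear} from the messages received before iteration $t$. Both may depend on the numerical parameters of the problem. The server has no other access to the losses.
\end{definition}

CRA-DL is a linear protocol whose coefficients do not change with $t$. Definition~\ref{def:linear} also allows arbitrary nonlinear decoding, memory at the server and repeated queries at one model.

In iteration $t$, the devices in an unknown set $\cB^t$ of size $\alpha N$ may return any vectors, chosen with full knowledge of the system. We fix $\delta\in(0,1/2)$ and assume $0<\alpha\le1/2-\delta$. We consider two attack models.
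\begin{itemize}
\item \emph{Adaptive identities:} the attacker chooses each $\cB^t$ freely, as in \cite{byzshield}.
\item \emph{Random identities:} the sets $\cB^t$ are uniformly distributed and independent, as in \cite{cra}.
\end{itemize}
A guarantee for adaptive identities also holds for random identities and for persistent ones. The goal is to make $\|\nabla F\|$ as small as possible within $T$ iterations.

\section{The Proposed Method: SCRA-DL}\label{sec:method}
Training is divided into epochs of $m\ge1$ iterations. The server broadcasts the same model $\bx$ throughout an epoch and updates it at the end. For $m=1$, the schedule is that of CRA-DL.

The subsets are merged into $K\le M$ \emph{blocks} whose sizes differ by at most one. Let $w_u$ be the fraction of the subsets that lie in block $u$, and let $\bh_u$ be the average of their gradients at $\bx$. Then
\begin{equation}\label{eq:blocks}
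\frac1{2K}\le w_u\le\frac2K,\qquad \nabla F(\bx)=M\sum_{u=1}^Kw_u\bh_u .
\end{equation}
The code is designed so that the server recovers most of the vectors $\bh_u$ exactly.

\emph{Parameters.} Let $\mathrm{KL}$ denote the binary relative entropy, and put
\begin{equation}\label{eq:const}
\kappa=\frac\delta4,\qquad \tau=\frac12-\kappa,\qquad \bar\alpha=(1+4\kappa)\alpha,\qquad
c_0=\inf_{0<x\le1/2-\delta}\frac{\mathrm{KL}(\tau\,\|\,(1+4\kappa)x)}{\ln(1/x)} .
\end{equation}
In this range $(1+4\kappa)x\le\tau-\kappa$. The ratio is therefore positive and continuous, and it tends to $\tau$ as $x\to0$. Hence $0<c_0<1$. Put $C_0=16/(\kappa c_0)$ and $c_1=\kappa/\sqrt{24C_0}$. Fix an integer $\ell_0\ge1/\kappa$ such that $2^{c_0x/4}\ge4x^2$ for all $x\ge\ell_0$. The numbers $c_0,C_0,c_1,\ell_0$ depend only on $\delta$. Define
\begin{equation}
\rho=\min\{md,r\},\qquad \ell=\lfloor c_1\min\{d,\sqrt\rho\}\rfloor .
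\end{equation}
We first treat the main case $\ell\ge\ell_0$, in which we set
\begin{equation}
q=\Big\lfloor\frac{\kappa d}{\ell}\Big\rfloor,\quad n=\Big\lfloor\frac N{q\ell}\Big\rfloor,\quad R=\Big\lfloor\frac{\kappa^2\rho}{6\ell}\Big\rfloor,\quad a=\lfloor\kappa\ell\rfloor,\quad K=aRn .
\end{equation}
We have $\ell\le\kappa d$, $\rho\ge\ell^2/c_1^2$ and $d\le N$, so every number rounded here is at least one. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
\begin{equation}\label{eq:param}
\begin{gathered}
\kappa d/2\le q\ell\le\kappa d,\qquad (1-\kappa)N\le nq\ell\le N,\qquad K\le\kappa^2M/3,\\
R\ge2C_0\ell,\qquad 3R\le\kappa qm,\qquad aR\ge\kappa^3\rho/24 .
\end{gathered}
\end{equation}
The choice of $\ell_0$ and $\alpha\le1/2$ also give
\begin{equation}\label{eq:small}
c_0\ell\ge8,\qquad \alpha^{c_0\ell/4}\le\alpha\,2^{1-c_0\ell/4}\le\frac{\alpha}{2\ell^2}.
\end{equation}

\emph{Allocation.} The devices are arranged in $\ell$ \emph{layers}, each consisting of $n$ disjoint \emph{groups} of $q$ devices. The remaining devices are not used.

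\begin{definition}[Samplers]\label{def:sampler}
An assignment of degree $J$ attaches each of $Jn$ items to one group in every layer, in such a way that every group receives $J$ items. It is a sampler if the following holds for all costs $y_g\in[0,1]$ whose average over the $\ell n$ groups is at most $\bar\alpha$. The fraction of items whose own $\ell$ groups have average cost above $(1-\kappa)/2$ is at most
\begin{equation}
\theta_J=C_0\alpha/J+\alpha^{c_0\ell/4}.
\end{equation}
\end{definition}

Samplers exist by Lemma~\ref{lem:sampler} below. We split the blocks into $Rn$ \emph{bundles} of $a$ blocks and fix two samplers. The first has degree $R$, and its items are the bundles. The second has degree $aR$, and its items are the blocks. A device stores all data attached to its group by either sampler. This amounts to at most $2aR$ blocks, and hence to at most $4M/n\le4\kappa r/(1-\kappa)\le r$ subsets.

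\emph{Encoding.} The Reed--Solomon (RS) encoding of length $n'$ maps vectors $\mathbf p_1,\dots,\mathbf p_{k'}\in\R^D$ to the vectors $\sum_\nu j^{\nu-1}\mathbf p_\nu$, $j\in[n']$. Two distinct codewords differ in at least $n'-k'+1$ positions. The usual algebraic decoder, applied to each coordinate, recovers a codeword whenever twice the number of errors plus the number of erasures is below this distance.

The $a$ vectors $\bh_u$ of each bundle are RS-encoded with length $\ell$, and the $j$-th symbol is given to the group of that bundle in layer $j$. Let $\mathcal L_g$ be the set of blocks attached to group $g$ by the second sampler. The \emph{payload} of $g$ consists of its $R$ bundle symbols and the $2R$ checks
\begin{equation}\label{eq:checks}
\sum_{u\in\mathcal L_g}u^\nu\bh_u,\qquad \nu=0,\dots,2R-1 .
\end{equation}
The payload is RS-encoded with length $qm$. Each device of the group sends $m$ of these symbols, one per iteration. Every message has the form \eqref{eq:linear}. Both RS codes have relative distance greater than $1-\kappa$, because $a\le\kappa\ell$ and $3R\le\kappa qm$.

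\emph{Decoding.} At the end of the epoch, the server performs three steps.
\begin{enumerate}
\item For each group $g$, it looks for a codeword that differs from the received word in a fraction $e_g<(1-\kappa)/2$ of the positions, and reads off the payload. If there is none, it takes the zero payload and sets $e_g=(1-\kappa)/2$. The group receives the weight $\omega_g=1-2e_g/(1-\kappa)\in[0,1]$.
\item For each bundle, a candidate codeword pays $(1-\omega_g)/2$ at each group $g$ of the bundle where it agrees with the decoded symbol, and $(1+\omega_g)/2$ where it disagrees. The server selects the codeword that pays at most $(1-\kappa)\ell/2$ in total, or zero if there is none. This gives provisional estimates $\tilde\bh_u$.
\item For each group $g$, it changes at most $R$ of the vectors $\tilde\bh_u$, $u\in\mathcal L_g$, so that they reproduce the decoded checks. If this is impossible, it changes none. The resulting vectors are the proposals of $g$. The final estimate $\hat\bh_u$ is a proposal of largest total weight among the $\ell$ groups $g$ with $u\in\mathcal L_g$.
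\end{enumerate}
The codeword in Step 2 is unique, since two codewords together pay at least one at each position where they differ. It is found by Forney's procedure \cite{forney}: erase the positions with $\omega_g\le\vartheta$ and decode, for each of the at most $\ell+1$ patterns with $\vartheta\in[0,1]$. Indeed, for uniform $\vartheta$, the expected value of twice the errors plus the erasures equals twice the payment, which is below the distance. The correction in Step 3 is unique because any $2R$ or fewer columns of the Vandermonde matrix in \eqref{eq:checks} are independent. It is found by RS syndrome decoding. Decoding thus takes a number of arithmetic operations polynomial in $N$, $M$, $m$ and $D$.

\emph{The case $\ell<\ell_0$.} Here repetition suffices. We take $K=\lceil M/r\rceil\le\min\{M,N\}$ and split all devices into $K$ groups whose sizes differ by at most one. These sizes lie between $N/(2K)\ge d/4$ and $2N/K$. Group $u$ stores block $u$, which has at most $r$ subsets. Its devices send $\bh_u$ in every iteration, and $\hat\bh_u$ is their most frequent message in the epoch.

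\emph{Aggregation.} The server forms a list, which consists of $\hat\bh_1,\dots,\hat\bh_K$ in the main case, and of the $N$ messages of the first iteration of the epoch in the repetition case. Let $\bz$ be a member of the list with the smallest sum of distances to the other members. For a radius $\lambda$ given in \eqref{eq:radius}, let $\mathrm{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ about the origin. The update is
\begin{equation}\label{eq:update}
\hat\bg=M\sum_{u=1}^Kw_u\big[\bz+\mathrm{clip}_\lambda(\hat\bh_u-\bz)\big],\qquad \bx\leftarrow\bx-\gamma\hat\bg .
\end{equation}
All ties are broken by a fixed rule. With the samplers fixed, SCRA-DL is a linear protocol. Algorithm~\ref{alg} summarizes it.

\begin{algorithm}[t]
\caption{SCRA-DL}\label{alg}
\KwIn{Initial model $\bx^0$, epoch length $m$, radius $\lambda$, learning rate $\gamma$.}
Allocate the blocks and set $\bx=\bx^0$\;
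\For{each epoch}{
For $m$ iterations, broadcast $\bx$ and collect one vector from each device\;
Decode $\hat\bh_1,\dots,\hat\bh_K$\;
Compute $\bz$ and update $\bx$ by \eqref{eq:update}\;
}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}
For $\bv\in\R^M$, write $|\bv|_p=(\frac1M\sum_k|v_k|^p)^{1/p}$ and $|\bv|_\infty=\max_k|v_k|$. The norm $\|\cdot\|$ is Euclidean. We make three assumptions, with positive constants $L$, $\beta$ and $\Delta$.

\begin{assumption}\label{a1}
For all $\bx,\by$, we have $F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2$.
\end{assumption}
\begin{assumption}\label{a2}
For some $p\in[2,\infty]$ and all $\bx$, the vector with entries $\|\nabla f_k(\bx)-\frac1M\nabla F(\bx)\|$, $k\in[M]$, has $|\cdot|_p$-norm at most $\beta$.
\end{assumption}
\begin{assumption}\label{a3}
The loss is bounded below, and $F(\bx^0)-\inf F\le\Delta$.
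\end{assumption}

For $p=\infty$, these are the assumptions of \cite{cra}. For $p=2$, they are those of \cite{lad}. The individual losses $f_k$ need not be smooth. We set
\begin{equation}
G=M\beta,\qquad s=\frac p{p-1}\in[1,2],
\end{equation}
so that $s=1$ in the setting of \cite{cra}. Below, $c>0$ is a fixed small constant, and $C$ denotes constants that may change between occurrences. Both depend only on $\delta$.

Three lemmas lead to the convergence theorem.

\begin{lemma}\label{lem:sampler}
Let $\ell\ge\ell_0$ and $J\ge1$. A uniformly random assignment of degree $J$ is a sampler with probability at least $1-\alpha^{c_0\ell/4}\ge3/4$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:sampler}.
\end{proof}

\begin{lemma}\label{lem:decode}
Let $\eta$ be the fraction of blocks with $\hat\bh_u\ne\bh_u$ in an epoch, and define
\begin{equation}
\eta_{\rm ad}=\frac\alpha{md}+\frac\alpha r+\alpha^{\lceil cd\rceil},\qquad \eta_{\rm rand}=\alpha^{cmd}.
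\end{equation}
Under every attack, $\eta\le C\eta_{\rm ad}$, and also $\eta\le\alpha$ if $\ell\ge\ell_0$. Under random identities, $\E[\eta^2]\le\eta_{\rm rand}^2$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:decode}.
\end{proof}

\begin{remark}
The bound after Step 2 has leading term of order $\alpha/R$, that is, $\alpha\ell/\rho$. The factor $\ell$ arises because a successful attack destroys a whole bundle. The remaining errors are sparse enough to be located by the checks. After Step 3, the attacker must win a separate vote for each block, and the factor $\ell$ disappears.
\end{remark}

Let $\bar\eta=\eta_{\rm ad}$ for adaptive identities and $\bar\eta=\eta_{\rm rand}$ for random identities. The clipping radius is
\begin{equation}\label{eq:radius}
\lambda=(17\beta/\delta)\,\bar\eta^{-1/p}.
\end{equation}
For $p=\infty$, it does not depend on the attack model.

\begin{lemma}\label{lem:agg}
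Under Assumption~\ref{a2}, every epoch satisfies
\begin{equation}
\|\hat\bg-\nabla F(\bx)\|\le\frac{17}{\delta}\,G\,\bar\eta^{1/s}\Big(1+\frac{4\eta}{\bar\eta}\Big).
\end{equation}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:agg}.
\end{proof}

Longer epochs give better gradients but fewer updates. To express the balance, define
\begin{equation}\label{eq:psi}
\Psi_T=\Big(\frac{\alpha G^sL\Delta}{dT}\Big)^{\frac2{s+2}},\qquad m_*=\frac{T\Psi_T}{L\Delta},\qquad\text{so that}\qquad
\frac{m_*L\Delta}{T}=G^2\Big(\frac\alpha{m_*d}\Big)^{2/s}=\Psi_T .
\end{equation}

\begin{theorem}[Convergence performance of SCRA-DL]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\gamma=1/L$, and write $\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\|\nabla F(\bx^t)\|^2$.

(i) Under adaptive identities, for $1\le m\le T$ and every attack,
\begin{equation}\label{eq:ad-m}
\mathcal E_T\le\frac{2mL\Delta}T+CG^2\Big(\frac\alpha{md}+\frac\alpha r+\alpha^{\lceil cd\rceil}\Big)^{2/s}.
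\end{equation}
With $m=\min\{T,\lceil m_*\rceil\}$,
\begin{equation}\label{eq:ad}
\mathcal E_T\le C\left[\frac{L\Delta}T+\Psi_T+G^2\Big(\frac\alpha r+\alpha^{\lceil cd\rceil}\Big)^{2/s}\right].
\end{equation}

(ii) Under random identities, $\E[\mathcal E_T]\le2mL\Delta/T+CG^2\alpha^{2cmd/s}$ for $1\le m\le T$. With a suitable $m$,
\begin{equation}\label{eq:rand}
\E[\mathcal E_T]\le\frac{CL\Delta}T\left[1+\frac{\ln(1+G^2T/(L\Delta))}{d\ln(1/\alpha)}\right].
\end{equation}
\end{theorem}
\begin{proof}
By Assumption~\ref{a1}, the update \eqref{eq:update} satisfies
\begin{align}
F(\bx-\hat\bg/L)&\le F(\bx)-\frac1L\langle\nabla F(\bx),\hat\bg\rangle+\frac1{2L}\|\hat\bg\|^2\nonumber\\
&=F(\bx)-\frac1{2L}\|\nabla F(\bx)\|^2+\frac1{2L}\|\hat\bg-\nabla F(\bx)\|^2.\label{eq:descent}
\end{align}
The first $T$ iterations meet $P=\lceil T/m\rceil\le2T/m$ epochs. For the analysis, let the last epoch run to completion. Write $\bx_j$ and $\hat\bg_j$ for the model and the estimate of epoch $j$. Summing \eqref{eq:descent} and using Assumption~\ref{a3} gives
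\begin{equation}
\mathcal E_T\le\frac mT\sum_{j=1}^P\|\nabla F(\bx_j)\|^2\le\frac{2mL\Delta}T+\frac2P\sum_{j=1}^P\|\hat\bg_j-\nabla F(\bx_j)\|^2 .
\end{equation}
By Lemmas~\ref{lem:decode} and~\ref{lem:agg}, each term of the last sum is at most $CG^2\bar\eta^{2/s}$. This holds surely in case (i) and in expectation in case (ii). The two bounds for general $m$ follow.

If $m_*\le T$, then \eqref{eq:ad} follows from \eqref{eq:ad-m}, \eqref{eq:psi} and $m_*\le m\le m_*+1$. If $m_*>T$, then $m=T$ and $\bx^t=\bx^0$ for all $t<T$. Inequality \eqref{eq:descent} with $\hat\bg=\nabla F(\bx^0)$ then gives $\mathcal E_T\le2L\Delta\le2\Psi_T$.

For \eqref{eq:rand}, let $m_1=\ln(1+G^2T/(L\Delta))/(cd\ln(1/\alpha))$ and take $m=\min\{T,\lceil m_1\rceil\}$. If $m_1\le T$, then $G^2\alpha^{2cmd/s}\le G^2\alpha^{cm_1d}\le L\Delta/T$. Otherwise $\mathcal E_T\le2L\Delta\le2m_1L\Delta/T$, as before.
\end{proof}

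\begin{remark}
Theorem 1 of \cite{cra} concerns $p=\infty$ and random identities. It requires $2\sqrt2C_\alpha(1-d/N)<1$, where $C_\alpha$ is the robustness constant of the aggregation rule. Its bound decreases at the rate $T^{-1/2}$ to a floor of at least $\sqrt2C_\alpha(1-d/N)G^2$. In the same model, \eqref{eq:rand} tends to zero at the rate $\log T/T$, for every $d\ge1$ and every $\alpha<1/2$. Even with $m=1$, the rate is $1/T$ and the floor is exponentially small in $d$. The same code with $m=1$ has floor $O(\alpha^2G^2/\min\{d,r\}^2)$ under adaptive identities, because $\alpha^{\lceil cd\rceil}\le C\alpha/d$. Unlike CRA-DL, our method needs an upper bound on $\beta$ to set its radius.
\end{remark}

\begin{remark}
LAD is analyzed for $p=2$ and $M=N$, with $d$ gradient computations per device. Its error term \cite[Eq.~(34)]{lad} is at least $G^2\sqrt{\kappa_{\rm agg}(1-d/N)/(\alpha d)}$, where the robustness coefficient of any rule satisfies $\kappa_{\rm agg}\ge\alpha$ \cite{nnm}. For $d\le N/2$, this is at least $G^2/\sqrt{2d}$. In that setting, \eqref{eq:ad-m} with $m=1$ gives the floor $O(\alpha G^2/d)$, and each device stores $d$ subsets instead of $N$.
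\end{remark}

We now turn to the converse. Its main step shows that $m$ linear messages per device cannot reveal a certain shift of the gradient.

\begin{lemma}\label{lem:hide}
Let $\alpha N\ge4d$ and $m\ge1$. Fix any allocation and, for each device $i$, at most $m$ coefficient vectors in $\R^M$ supported on $\mathcal S_i$. There are a set $\cB$ of at most $\alpha N$ devices and a vector $\bv\in\R^M$, orthogonal to all coefficient vectors of the devices outside $\cB$, such that
\begin{equation}
|\bv|_p\le1,\qquad \bar v:=\frac1M\sum_kv_k\ge c_2\zeta_m^{1/s},\qquad\text{where }\ \zeta_m=\frac\alpha{md}+\frac\alpha r+\alpha^{4d}.
\end{equation}
Here $c_2>0$ is an absolute constant.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:hide}.
\end{proof}

\begin{theorem}[Converse for linear protocols]\label{thm:lower}
Let $\alpha N\ge4d$, $T\ge1$ and $D\ge2T+1$. For every linear protocol, there are continuously differentiable losses satisfying Assumptions~\ref{a1}--\ref{a3} and an attack with adaptive identities such that
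\begin{equation}\label{eq:lower}
\min_{0\le t<T}\|\nabla F(\bx^t)\|^2\ge c_3\min\left\{L\Delta,\ \frac{L\Delta}T+\Psi_T+G^2\Big(\frac\alpha r+\alpha^{4d}\Big)^{2/s}\right\},
\end{equation}
where $c_3>0$ is an absolute constant. If the coefficients do not change with $t$, then \eqref{eq:lower} also holds with $\alpha/d$ in place of $\alpha^{4d}$.
\end{theorem}
\begin{proof}
We use the function of \cite{carmon}, with the constants of \cite[Lemma 2]{arjevani}. For every $Q\ge1$, there is a function $\Phi:\R^Q\to\R$ with the following properties.
\begin{itemize}
\item $\Phi(\mathbf 0)-\inf\Phi\le12Q$, the gradient $\nabla\Phi$ is $152$-Lipschitz, and $|\partial_j\Phi|\le23$ for all $j$.
\item If $y_j=0$ for all $j>i$, then $\partial_j\Phi(\by)=0$ for all $j>i+1$.
\item If $y_Q=0$, then $\|\nabla\Phi(\by)\|>1$.
\end{itemize}
Fix an integer $m\ge0$, and put
\begin{equation}
Q=\Big\lfloor\frac T{m+1}\Big\rfloor+1,\qquad
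\varepsilon=\min\Big\{\sqrt{\frac{L\Delta}{1824Q}},\ \frac{c_2G\zeta_m^{1/s}}{92}\Big\},
\end{equation}
where the second entry is omitted if $m=0$. For orthonormal vectors $\bu_1,\dots,\bu_Q\in\R^D$, let
\begin{equation}
F(\bx)=\frac{152\varepsilon^2}L\Phi(\by(\bx)),\qquad y_j(\bx)=\frac L{152\varepsilon}\langle\bu_j,\bx-\bx^0\rangle .
\end{equation}
Then $\nabla F(\bx)=\varepsilon\sum_j\partial_j\Phi(\by(\bx))\bu_j$, and Assumptions~\ref{a1} and~\ref{a3} hold. We first simulate the protocol, and then construct losses and an attack that reproduce the simulation.

\emph{The simulation.} The vectors $\bu_j$ are chosen in order. Each is taken orthogonal to the earlier ones and to $\bx^t-\bx^0$ for all models broadcast so far. This is possible because $Q\le T+1$ and $D\ge2T+1$.

Suppose that $i(\bx)$ vectors have been chosen when a model $\bx$ is first broadcast. All later vectors are orthogonal to $\bx-\bx^0$, so $\by(\bx)$ is already determined. We can write $\nabla F(\bx)=\mathbf a(\bx)+\be(\bx)$, where
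\begin{equation}
\mathbf a(\bx)=\varepsilon\sum_{j\le i(\bx)}\partial_j\Phi(\by(\bx))\bu_j,\qquad
\be(\bx)=\varepsilon\,\partial_{i(\bx)+1}\Phi(\by(\bx))\,\bu_{i(\bx)+1}.
\end{equation}
The vector $\mathbf a(\bx)$ is known at this time, and $\|\be(\bx)\|\le23\varepsilon$.

On the first $m$ broadcasts of $\bx$, all devices answer as if every $\nabla f_k(\bx)$ were $\mathbf a(\bx)/M$. On broadcast number $m+1$, we choose $\bu_{i(\bx)+1}$ unless it has already been chosen. We also apply Lemma~\ref{lem:hide} to the coefficients of the first $m$ broadcasts of $\bx$, obtaining $\cB^\bx$ and $\bv^\bx$. For $m=0$, we take $\cB^\bx=\emptyset$ and $\bv^\bx=\mathbf1$ instead. On this and all later broadcasts of $\bx$, all devices answer according to
\begin{equation}\label{eq:truth}
\nabla f_k(\bx)=\frac1M\Big[\mathbf a(\bx)+\frac{v^\bx_k}{\bar v^\bx}\,\be(\bx)\Big].
\end{equation}

Each choice of a vector during the run is triggered by a different model that has been broadcast $m+1$ times. Thus at most $Q-1$ vectors are chosen in $T$ iterations, and in particular $i(\bx)<Q$. After the run, we choose the remaining vectors. We also define $\cB^\bx$ and $\bv^\bx$ by Lemma~\ref{lem:hide} for the models that were broadcast at most $m$ times. Since $\bu_Q$ is chosen after the run, $y_Q(\bx^t)=0$ and hence
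\begin{equation}\label{eq:stuck}
\|\nabla F(\bx^t)\|>\varepsilon\qquad\text{for all }t<T .
\end{equation}

\emph{The losses.} Let $\mathcal X$ be the finite set of broadcast models. Choose $\varrho>0$ so that the closed balls of radius $\varrho$ about its points are disjoint. Define
\begin{equation}
\psi_\bx(\bz)=\langle\be(\bx),\bz-\bx\rangle\Big(1-\frac{\|\bz-\bx\|^2}{\varrho^2}\Big)_+^2,\qquad
f_k=\frac FM+\frac1M\sum_{\bx\in\mathcal X}\Big(\frac{v_k^\bx}{\bar v^\bx}-1\Big)\psi_\bx .
\end{equation}
These functions are continuously differentiable, and $\sum_kf_k=F$. Since $\nabla\psi_\bx(\bx)=\be(\bx)$, identity \eqref{eq:truth} holds on $\mathcal X$. For $\xi=\|\bz-\bx\|^2/\varrho^2\le1$, we have
\[
\|\nabla\psi_\bx(\bz)\|\le\big[(1-\xi)^2+4\xi(1-\xi)\big]\|\be(\bx)\|\le46\varepsilon .
\]
Moreover, $|\bv^\bx/\bar v^\bx-\mathbf1|_p\le2/\bar v^\bx$. The heterogeneity is therefore at most $92\varepsilon/(M\bar v^\bx)\le\beta$ in the ball about $\bx$, and it is zero outside the balls. For $m=0$, it is zero everywhere. Thus Assumption~\ref{a2} holds.

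\emph{The attack.} On the first $m$ broadcasts of $\bx$, the devices in $\cB^\bx$ are Byzantine and send their simulated answers. All other messages are sent correctly, and the Byzantine set is padded to size $\alpha N$ with devices that behave correctly. On these first $m$ broadcasts, the coefficient vectors of a device outside $\cB^\bx$ are orthogonal to $\bv^\bx$. By \eqref{eq:truth}, its correct messages equal its simulated answers. The protocol is deterministic, so induction on $t$ shows that the true run coincides with the simulation. Hence \eqref{eq:stuck} holds for the true run.

\emph{The choice of $m$.} Since $Q\le2\max\{1,T/(m+1)\}$, the number $\varepsilon^2$ is at least an absolute constant times
\begin{equation}\label{eq:three}
\min\big\{L\Delta,\ (m+1)L\Delta/T,\ G^2\zeta_m^{2/s}\big\},
\end{equation}
with the last entry omitted for $m=0$. For $m=0$, this equals $L\Delta/T$. For $m=T$, it is at least $\min\{L\Delta,G^2(\alpha/r+\alpha^{4d})^{2/s}\}$. If $m_*\ge1$, then $m=\lfloor m_*\rfloor$ gives at least $\min\{L\Delta,\Psi_T\}$ by \eqref{eq:psi}. If $m_*<1$, then $\Psi_T<L\Delta/T$. The best of these choices proves \eqref{eq:lower}.

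Finally, suppose that the coefficients do not change. Each device then has a single coefficient vector, so $\zeta_1$ may replace $\zeta_m$ throughout. The choice $m=T$ gives the last assertion.
\end{proof}

\begin{remark}
The entry $L\Delta$ in \eqref{eq:lower} is needed because $\|\nabla F(\bx^0)\|^2\le2L\Delta$. Apart from it, \eqref{eq:ad} and \eqref{eq:lower} differ only in constant factors and in the exponents $\lceil cd\rceil$ and $4d$. The exponential terms are $O(\alpha/r)$ if $r\le2^{cd}$ or $M=O(N)$, and the bounds then agree up to constant factors. For $p=\infty$, let $\varepsilon^2$ lie above a large multiple of the floor in \eqref{eq:ad} and below a small multiple of $L\Delta$. Under the conditions of Theorem~\ref{thm:lower}, the optimal number of iterations to reach $\|\nabla F\|\le\varepsilon$ is
\begin{equation}
\Theta\Big(\frac{L\Delta}{\varepsilon^2}+\frac{\alpha GL\Delta}{d\,\varepsilon^3}\Big).
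\end{equation}
For $p=2$, the second term becomes $\alpha G^2L\Delta/(d\varepsilon^4)$. In both cases, redundancy speeds up the second term linearly.
\end{remark}

\begin{remark}
Consider protocols with a fixed code, such as CRA-DL. For $\alpha N\ge4d$, the two theorems show that their best possible floor is $\Theta\big(G^2(\alpha/\min\{d,r\})^{2/s}\big)$, provided that this is below $L\Delta$. SCRA-DL with $m=1$ attains it at the optimal rate $1/T$. Some condition relating $d$ to $\alpha N$ is necessary in the converse, since redundancy $2\alpha N+1$ permits exact recovery \cite{draco}. The case $m=0$ of the proof uses no false message, so it also shows that \eqref{eq:rand} is optimal up to its logarithmic factor.
\end{remark}

\section{Conclusions}\label{sec:conc}
We determined the convergence rate of deterministic linear protocols for DL under adaptive Byzantine attacks, for $d\le\alpha N/4$ and in high dimension. The characterization is tight up to constant factors and the constant in an exponentially small term. The rate is attained by SCRA-DL, which decodes most block gradients exactly and limits the effect of the others by clipping. Under random identities, the same method has no error floor.

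These results are theoretical. The constants are large and have not been optimized, and the decoder assumes exact arithmetic over the reals. The samplers are obtained by a random draw before training. The converse does not cover randomized protocols, encoders outside the form \eqref{eq:linear}, or classes in which every $f_k$ has a bounded smoothness constant. These cases, together with explicit and numerically stable codes, are natural subjects for further work.

\appendices
\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}
We begin with a tail bound. Let $X$ be a sum of $\nu$ numbers in $[0,1]$ that come from independent samples, each drawn without replacement from a finite population. Suppose that $\E X\le\bar\alpha\nu$. By \cite[Theorem 4]{hoeffding}, sampling with replacement can only increase the moment generating function. Convexity and the AM--GM inequality then give $\E e^{\vartheta X}\le(1-\bar\alpha+\bar\alpha e^\vartheta)^\nu$ for $\vartheta\ge0$. Optimizing over $\vartheta$ and using \eqref{eq:const},
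\begin{equation}\label{eq:tail}
\Pr(X\ge\tau\nu)\le e^{-\nu\,\mathrm{KL}(\tau\|\bar\alpha)}\le\alpha^{c_0\nu}.
\end{equation}

Let $A=\lfloor\theta_JJn\rfloor+1$. If the assignment is not a sampler, some admissible cost vector gives $A$ items an average cost above $(1-\kappa)/2$. Round the costs down to multiples of $\kappa/2$. The overall average remains at most $\bar\alpha$, and the total cost of these $A$ items is at least $\tau\ell A$. We take a union bound over the rounded vector and the set of items.

A rounded vector corresponds to a vector of $\ell n$ nonnegative integers with sum at most $2\bar\alpha\ell n/\kappa\le S:=3\alpha\ell n/\kappa$. The number of such vectors is at most
\[
\sum_{\mathbf k\in\mathbb Z_{\ge0}^{\ell n}}\alpha^{\sum_gk_g-S}=\alpha^{-S}(1-\alpha)^{-\ell n}\le\alpha^{-4\alpha\ell n/\kappa}\le\alpha^{-c_0\ell A/4}.
\]
Here we used $(1-\alpha)^{-1}\le4^\alpha\le\alpha^{-2\alpha}$ for $\alpha\le1/2$, and then $A\ge C_0\alpha n$. The number of sets of $A$ items is at most $(e/\theta_J)^A\le\alpha^{-c_0\ell A/2}$, since both $e$ and $1/\theta_J$ are at most $\alpha^{-c_0\ell/4}$.

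Fix a rounded vector and a set of $A$ items. In each layer, the costs met by these items form a sample without replacement from the costs of that layer, each repeated $J$ times. The layers are independent, and the expected total is at most $\bar\alpha\ell A$. By \eqref{eq:tail}, the total reaches $\tau\ell A$ with probability at most $\alpha^{c_0\ell A}$. The failure probability is therefore at most $\alpha^{c_0\ell A/4}\le\alpha^{c_0\ell/4}$, which is at most $1/4$ by \eqref{eq:small}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}
Put $C_1=(\ell_0/c_1)^2$ and $c=\min\{c_0c_1/16,\ c_0\kappa/8,\ 1/C_1\}$. Suppose first that $\ell\ge\ell_0$.

\emph{Step 1.} Let $\xi_g$ be the fraction of the $qm$ messages of group $g$ that are sent by Byzantine devices. Define $y_g=(1-\omega_g)/2$ if the decoded payload is correct, and $y_g=(1+\omega_g)/2$ otherwise. We claim that
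\begin{equation}\label{eq:cost}
y_g\le\xi_g/(1-\kappa).
\end{equation}
If no codeword is found, then $\xi_g\ge(1-\kappa)/2$ and $y_g=1/2$. If the correct codeword is found, then $e_g\le\xi_g$ and $y_g=e_g/(1-\kappa)$. If a wrong codeword is found, then $\xi_g\ge1-\kappa-e_g$ by the distance of the code, and $y_g=1-e_g/(1-\kappa)$. This proves \eqref{eq:cost}.

An epoch contains $\alpha Nm$ Byzantine messages, however the identities change. By \eqref{eq:param} and \eqref{eq:cost}, the average of the costs $y_g$ is at most $\alpha/(1-\kappa)^2\le(1+3\kappa)\alpha$, where we used $\kappa\le1/8$.

\emph{Step 2.} The true codeword of a bundle pays at most $y_g$ at each of its groups. The bundle is thus decoded correctly if its groups have average cost at most $(1-\kappa)/2$. By the first sampler, \eqref{eq:param} and \eqref{eq:small}, the fraction of wrong provisional estimates is at most
\begin{equation}\label{eq:first}
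\theta_R\le\frac\alpha{2\ell}+\frac\alpha{2\ell^2}\le\frac\alpha\ell .
\end{equation}

\emph{Step 3.} Call $g$ \emph{crowded} if more than $R$ blocks of $\mathcal L_g$ have wrong provisional estimates. In each layer, the sets $\mathcal L_g$ partition the blocks. By \eqref{eq:first}, a layer has at most $\alpha K/(\ell R)\le\kappa\alpha n$ crowded groups. Let $y'_g=1$ for crowded groups and $y'_g=y_g$ for the others. The average of these costs is at most $(1+4\kappa)\alpha=\bar\alpha$.

Call $g$ \emph{sound} if its payload is decoded correctly and it is not crowded. By uniqueness of the correction, all proposals of a sound group are correct. Summing over the $\ell$ groups of a block $u$,
\[
\sum_gy'_g\ge\frac\ell2-\frac12\Big(\sum_{g\text{ sound}}\omega_g-\sum_{g\text{ not sound}}\omega_g\Big).
\]
If the left side is at most $(1-\kappa)\ell/2$, the sound groups carry more than half of the weight, and so $\hat\bh_u=\bh_u$. The sampler property holds for all cost vectors, so it applies to $y'$. It gives
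\[
\eta\le\theta_{aR}\le\frac{24C_0\alpha}{\kappa^3\rho}+\alpha^{c_0\ell/4},\qquad\text{and also}\qquad\eta\le\theta_R\le\alpha .
\]
If $d\le\sqrt\rho$, then $\ell\ge c_1d/2$ and $c_0\ell/4\ge1+c_0\ell/8\ge\lceil cd\rceil$. Otherwise $\ell\ge c_1\sqrt\rho/2$, and \eqref{eq:small} gives $\alpha^{c_0\ell/4}\le2\alpha/(c_1^2\rho)$. Since $1/\rho\le1/(md)+1/r$, we obtain $\eta\le C\eta_{\rm ad}$ in both cases.

\emph{Random identities.} The $\ell$ groups of any item contain $q\ell$ distinct devices. If fewer than $\tau q\ell m$ of their messages are Byzantine, then \eqref{eq:cost} bounds their average cost $y_g$ by $\tau/(1-\kappa)\le(1-\kappa)/2$. By \eqref{eq:tail}, this fails with probability at most $\pi=\alpha^{c_0q\ell m}$. Each provisional estimate is therefore wrong with probability at most $\pi$. By Markov's inequality, each group is crowded with probability at most $a\pi$.

A final estimate is correct if none of its groups is crowded and their average cost $y_g$ is at most $(1-\kappa)/2$. Using $\ell^2\le\alpha^{-c_0\ell/4}$ and $q\ell\ge\kappa d/2$, we conclude that
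\[
\E[\eta^2]\le\E[\eta]\le(1+\ell a)\pi\le\ell^2\pi\le\alpha^{c_0q\ell m/2}\le\alpha^{2cmd}.
\]

\emph{The case $\ell<\ell_0$.} An estimate can be wrong only if at least half of the messages of its group are Byzantine. This takes at least $mN/(4K)$ messages, so $\eta\le4\alpha$. In this case $\rho\le C_1$ or $d\le C_1$. The former gives $\eta_{\rm ad}\ge\alpha/C_1$. The latter gives $\lceil cd\rceil=1$, and so $\eta_{\rm ad}\ge\alpha$. Hence $\eta\le C\eta_{\rm ad}$. Under random identities, each group sends at least $md/4$ messages, and \eqref{eq:tail} gives $\E[\eta^2]\le\E[\eta]\le\alpha^{c_0md/4}\le\alpha^{2cmd}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:agg}}\label{app:agg}
Let $\bmu=\nabla F(\bx)/M$. By Jensen's inequality and Assumption~\ref{a2}, the numbers $\|\bh_u-\bmu\|$ have $p$-norm at most $\beta$ with respect to the probability weights $w_u$. By \eqref{eq:blocks}, it follows that $\sum_u\|\bh_u-\bmu\|\le2K\beta$.

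Let $\by_1,\dots,\by_\nu$ be the list that defines $\bz$, and let $\mathcal I$ index its correct members. Then
\[
|\mathcal I|\ge(1/2+\delta)\nu,\qquad \sum_{i\in\mathcal I}\|\by_i-\bmu\|\le4\beta\nu .
\]
In the main case, this follows from $\nu=K$ and $\eta\le\alpha$. In the repetition case, $\nu=N$, at most $\alpha N$ members are wrong, and each block is sent by at most $2N/K$ devices.

Some correct member $\by$ thus satisfies $\|\by-\bmu\|\le8\beta$, and then $\sum_{i\in\mathcal I}\|\by-\by_i\|\le12\beta\nu$. The difference $\|\bz-\by_i\|-\|\by-\by_i\|$ is at least $\|\bz-\by\|-2\|\by-\by_i\|$, and it is also at least $-\|\bz-\by\|$. We use the first bound for $i\in\mathcal I$ and the second for the other indices. The minimality of $\bz$ gives
\[
0\ge\sum_{i=1}^\nu\big(\|\bz-\by_i\|-\|\by-\by_i\|\big)\ge2\delta\nu\|\bz-\by\|-24\beta\nu .
\]
Hence $\|\bz-\bmu\|\le8\beta+12\beta/\delta\le16\beta/\delta$. The numbers $\|\bh_u-\bz\|$ therefore have weighted $p$-norm at most $\beta'=17\beta/\delta$.

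Replacing $\hat\bh_u$ by $\bh_u$ changes a clipped vector by at most $2\lambda$, and the wrong blocks have total weight at most $2\eta$. Thus
\[
\frac1M\|\hat\bg-\nabla F(\bx)\|\le4\lambda\eta+\sum_uw_u\big(\|\bh_u-\bz\|-\lambda\big)_+ .
\]
Since $\lambda=\beta'\bar\eta^{-1/p}$, the first term equals $4\beta'\bar\eta^{1/s}\eta/\bar\eta$. The second term vanishes for $p=\infty$. For $p<\infty$, the inequality $(x-\lambda)_+\le x^p/\lambda^{p-1}$ bounds it by $(\beta')^p/\lambda^{p-1}=\beta'\bar\eta^{1/s}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
For a set $\cB$ of devices, let $W_\cB$ be the span of the coefficient vectors of the devices outside $\cB$. Let $v_*$ be the maximum of $\bar v$ over all $|\cB|\le\alpha N$ and all $\bv\perp W_\cB$ with $|\bv|_p\le1$. It suffices to bound $v_*^s$ from below by an absolute constant times each of the three terms of $\zeta_m$.

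Let $\Lambda$ be the set of subsets that are stored on at most $2d$ devices. At most $Md$ copies are stored in total, so $|\Lambda|\ge M/2$. Put $h=\lfloor\alpha N/(2d)\rfloor$. Then
\begin{equation}\label{eq:h}
\frac{\alpha N}{4d}=\frac{\alpha M}{4r}\le h\le\min\{M/2,N\},
\end{equation}
and any $h$ members of $\Lambda$ have at most $\alpha N$ holders altogether.

\emph{The terms $\alpha/r$ and $\alpha^{4d}$.} Suppose that all holders of a nonempty set $U$ of subsets lie in $\cB$. Then $\bv=(|U|/M)^{-1/p}\mathbf1_U$ is feasible, and so $v_*^s\ge|U|/M$. Taking $h$ members of $\Lambda$ gives $v_*^s\ge\alpha/(4r)$. Next, let $\cB$ be a uniformly random set of size $\alpha N$. It contains all holders of a given $k\in\Lambda$ with probability at least $((\alpha N-2d)/N)^{2d}\ge(\alpha/2)^{2d}\ge\alpha^{4d}$. Averaging gives $v_*^s\ge\alpha^{4d}/2$.

\emph{The term $\alpha/(md)$.} We regard vectors in $\R^M$ as functions on $[M]$. Let $V$ be the span of $\mathbf1$ and all coefficient vectors, so that $\dim V\le2mN$. The norms $|\cdot|_p$ and $|\cdot|_s$ are dual with respect to the normalized inner product. Hence
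\[
\min_{\mathbf w\in W_\cB}|\mathbf1-\mathbf w|_s=\max\{\bar v:\ \bv\perp W_\cB,\ |\bv|_p\le1\}.
\]
For every $|\cB|\le\alpha N$, there is thus a function $\phi_\cB=\mathbf1-\mathbf w\in V$ such that
\begin{equation}\label{eq:residual}
|\phi_\cB|_s\le v_*,\qquad \phi_\cB(k)=1\ \text{ whenever all holders of $k$ lie in $\cB$}.
\end{equation}
We show that, if $v_*$ were too small, these functions could overfit a large random sample, contrary to the bound on $\dim V$.

We use two standard facts. First, the sets $\{\phi\ge0\}$, $\phi\in V$, form a class of VC dimension at most $\dim V$ \cite{dudley}. Since $\mathbf1\in V$, the same is true of the sets $\{\phi\ge1\}$. Second, consider a class of VC dimension at most $\nu$, where $\nu\ge1$, and $n'$ independent samples from a distribution. The expected largest deviation between empirical and true probabilities over the class is at most $C_V\sqrt{\nu/n'}$, for an absolute constant $C_V$ \cite[Theorem 8.3.23]{vershynin}.

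Let $J=\lceil128C_V^2mN/h\rceil$. Draw $Jh$ independent samples from the uniform distribution $\mathsf P$ on $\Lambda$, and let $\widehat{\mathsf P}$ be their empirical distribution. The two facts give
\begin{equation}\label{eq:vc}
\E\sup_{\phi\in V}\big[\widehat{\mathsf P}(\phi\ge1)-\mathsf P(\phi\ge1)\big]\le C_V\sqrt{\frac{2mN}{Jh}}\le\frac18 .
\end{equation}
Split the sample into $J$ batches of size $h$, and let $\cB_j$ be the set of holders of batch $j$. For independent uniform signs $\sigma_j$, define
\[
\phi=\sum_{j=1}^J\sigma_j\phi_{\cB_j}\in V .
\]
Condition on the sample. If $k$ belongs to batch $j$, then \eqref{eq:residual} gives $\phi(k)=\sigma_j+Z$, where $Z$ is symmetric and independent of $\sigma_j$. Thus $\phi(k)\ge1$ with probability at least $1/4$, and $\E\,\widehat{\mathsf P}(\phi\ge1)\ge1/4$.

On the other hand, $s\le2$ implies that, for every $k$,
\[
\E_\sigma|\phi(k)|^s\le\Big(\sum_j\phi_{\cB_j}(k)^2\Big)^{s/2}\le\sum_j|\phi_{\cB_j}(k)|^s .
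\]
Markov's inequality, $|\Lambda|\ge M/2$ and \eqref{eq:residual} now give $\E\,\mathsf P(\phi\ge1)\le2Jv_*^s$. Comparing with \eqref{eq:vc}, we find $1/4-2Jv_*^s\le1/8$. By \eqref{eq:h},
\[
v_*^s\ge\frac1{16J}\ge\frac{h}{16(128C_V^2+1)mN}\ge\frac1{64(128C_V^2+1)}\cdot\frac\alpha{md}.
\]
This is the last of the three bounds. \hfill$\square$

\end{document}
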